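# Optimal Convergence Rates of Constructive Neural Networks for Multi-Category Real-Valued Pattern Classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** threshold networks, constructive learning algorithms, pattern classification, memorization, network size

## Abstract

Parekh, Yang and Honavar proved that one new layer of a *Tower* or *Pyramid* network, or one new hidden neuron of a *Perceptron Cascade* network, can always remove at least one training error. For $n$ real-valued patterns in $M$ categories, this gives zero errors after about $n$ additions. We determine the optimal rates, including their leading constants. When $n/M^2\to\infty$, the worst-case size is $(1+o(1))\sqrt{2n}$ hidden neurons for the *Perceptron Cascade* and $(1+o(1))\sqrt{2n}/M$ layers for the *Pyramid*. If also $M\to\infty$, it is $(1+o(1))n/M^2$ layers for the *Tower*. For two categories, the size of the cascade is determined within an additive $O(\log n)$. We also find the asymptotically optimal number of errors that a group of new layers can be guaranteed to remove from an existing network. The patterns need only be distinct, and the bounds do not depend on their dimension.

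## 1 Introduction

A constructive algorithm enlarges a network until it fits the training set. A convergence theorem shows that this process can end. This paper asks how soon it can end.

### 1.1 Threshold Logic Units

Write $[P]$ for 1 if the statement $P$ holds and 0 otherwise. A *threshold logic unit* (TLU), or neuron, outputs $[\nu\ge0]$, where its *net input* $\nu$ is an affine function of its inputs. Using outputs $\pm1$ instead only changes the weights affinely.

A classifier has $M\ge2$ output neurons, with net inputs $\nu_1,\dots,\nu_M$. The *independent* strategy assigns a pattern to category $j$ if only neuron $j$ fires. The *winner take all* (WTA) strategy does so if $\nu_j$ is strictly largest. Our results hold for both strategies at the output layer. The hidden neurons that we add or count are always ordinary TLUs.

### 1.2 Constructive Learning Algorithms

We study the multi-category versions, due to [Parekh *et al.*, 1997], of three architectures. In each, every neuron may read the $N$ attributes of the pattern and the sum of their squares.

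- A *Tower* [Gallant, 1990] has layers of $M$ neurons. Each layer also reads the preceding layer, and the last layer is the output.
- A *Pyramid* [Gallant, 1990] is the same, except that each layer reads all preceding layers.
- A *Perceptron Cascade* [Burgess, 1994] has a sequence of hidden neurons, called *daughters*, each reading all earlier daughters. The output neurons read all daughters, and their weights are reset when daughters are added.

Theorems 1, 2 and 4 of [Parekh *et al.*, 1997] state that, while errors remain, one new layer or daughter admits weights that reduce their number by at least one. Section 6 shows that this is best possible for a single layer. A better rate must therefore come from several layers acting together.

### 1.3 Issues in Network Size

For two categories, one hidden layer of $\lceil n/N\rceil$ TLUs fits patterns in general position [Baum, 1988], and $n-1$ TLUs fit arbitrary patterns [Huang & Huang, 1991]. Direct connections from input to output save a factor of two [Sontag, 1990]. Strictly layered constructions, including the recent one of [Hajnal, 2026], need $n-1$ first-layer neurons for alternating labels on a line. For $\delta$-separated patterns, $O(\delta^{-1}\log^2n+\sqrt n\log^2n)$ TLUs suffice [Rajput *et al.*, 2021], which improves on [Vershynin, 2020].

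With continuous activations, $O(\sqrt n)$ neurons suffice without separation [Huang, 2003; Yun *et al.*, 2019]. On the Boolean cube with $n=2^m$ points, the worst-case number of threshold gates is asymptotically $2\sqrt{n/\log_2 n}$ [Lupanov, 1973].

The closest work on the *Tower* architecture is [Kong *et al.*, 2025]. It shows that threshold networks of depth $\ell$ and width $M$ with input skip connections have VC dimension $\ell M^2$, up to logarithmic factors. VC dimension concerns one favorable set of patterns, whereas a convergence theorem must cover every set. For the latter requirement, [Sontag, 1997] shows that about $n/2$ parameters are necessary in broad classes of analytic classifiers. A count of that strength gives at most about $\sqrt n$ for the cascade.

Table 1 summarizes our results. The entries in the last two columns are optimal up to a factor $1+o(1)$, in the limits stated in Theorems 1–3 and 6.

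| Architecture | Size guaranteed in 1997 | Worst-case size | Errors that can always be removed, if present |
|---|---|---|---|
| Tower | about $n$ layers | $n/M^2$ layers | $\ell M^2/2$ by $\ell$ layers |
| Pyramid | about $n$ layers | $\sqrt{2n}/M$ layers | $\ell^2M^2/4$ by $\ell$ layers |
| Cascade | $n$ daughters | $\sqrt{2n}$ daughters | $k^2/4$ by $k$ daughters |

Table 1: Convergence rates

Several ingredients are borrowed. Selecting a block of patterns and then working inside it follows [Huang, 2003; Yun *et al.*, 2019]. Storing logarithmically many bits per threshold weight goes back at least to [Lupanov, 1973]. Geometrically decreasing weights appear in [Marchand *et al.*, 1990], and alternating labels on a line in [Sontag, 1990]. To our knowledge, the new contributions are constructions that use almost every connection to separate a pair of patterns, and a lower bound showing that no connection can do more.

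### 1.4 Notation

A training set consists of $n$ distinct patterns in $\mathbb R^N$, each with a category in $\{1,\dots,M\}$. Logarithms have base 2, implied constants are absolute, and
$$\eta(x)=\sqrt{\log\log x/\log x}.$$

**Keys.** The *key* of a pattern $\mathbf X$ is $t=\sum_i\xi^{i-1}X_i$. We fix $\xi$ so that the keys are distinct, which excludes at most $(N-1)\binom n2$ values. Every neuron can read $t$.

**Ladders.** A quantity is *readable* if, on the patterns under consideration, it is an affine function of the inputs and neurons available. A *ladder* for $u\in\{0,\dots,Q\}$ consists of the neurons $[u\ge1],\dots,[u\ge Q]$. It can be built if $u$ is readable. It makes every real function of $u$ readable, because
$$\varphi(u)=\varphi(0)+\sum_{i=1}^Q\big(\varphi(i)-\varphi(i-1)\big)[u\ge i].\tag{1}$$

**Step functions.** A function $f$ with $R$ *steps* has breakpoints $\theta_0<\dots<\theta_R$ and takes a value $c_p$ on $[\theta_p,\theta_{p+1})$. We call $p$ the *step index*. Extra steps may always be appended on the right.

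**Corrections.** A *correction* is a step function with values in $\{0,\dots,M\}$ whose value at every key is either 0 or the true category. An extension of a network *applies* $f$ if it correctly classifies all patterns with $f(t)\ne0$ and all patterns that were correct before.

**Reach.** A number of new layers or daughters has *reach* $R$ if, for every training set and every existing network (possibly empty), it can apply every correction with $R$ steps. Reach $R$ has two consequences:

1. If $n\le R$, all errors can be removed, using one step per key.
2. For any $n$, the number of errors can be reduced from $e$ to at most $\max\{0,\,e-\lfloor(R-1)/2\rfloor\}$, since isolating $m$ chosen keys takes at most $2m+1$ steps.

Section 2 builds circuits for step functions. Sections 3–5 place them in the three architectures, and Section 6 proves optimality. Sections 7 and 8 discuss practical aspects and open questions.

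## 2 Networks for Step Functions

### 2.1 A Three-Level Circuit

**Lemma 1:** Let $f$ have $R$ steps and values in $\{0,\dots,Q\}$, and let $x$ be a readable quantity lying in its domain. At most $2\sqrt{2R}+Q+2$ neurons, in three levels, suffice to build a ladder for $f(x)$ and make the step index readable.

**Proof:** Put $Y=\lceil\sqrt{2R}\rceil$ and $Z=\lceil\sqrt{R/2}\rceil$, and pad $f$ to $YZ$ steps. Write the step index as $p=aZ+y$ with $0\le y<Z$. The first level consists of $[x\ge\theta_{iZ}]$ for $1\le i<Y$. It is a ladder for $a$.

For each $a$, choose a permutation $\pi_a$ of $\{0,\dots,Z-1\}$ such that $c_{aZ+\pi_a(i)}$ is nondecreasing in $i$. For each $i$, the second level contains
$$[x\ge\theta_{aZ+\pi_a(i)}]\quad\text{and}\quad[x\ge\theta_{aZ+\pi_a(i)+1}].$$
These are TLUs because their thresholds are functions of $a$. The neurons of the first kind sum to $y+1$, so $p$ is readable. The difference of the $i$th pair is $[y=\pi_a(i)]$, so $\rho=\pi_a^{-1}(y)$ is readable.

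Let $\tau_j(a)$ count the positions $y'$ with $c_{aZ+y'}<j$. The third level consists of $[\rho\ge\tau_j(a)]=[f(x)\ge j]$ for $1\le j\le Q$. The total is $Y-1+2Z+Q\le2\sqrt{2R}+Q+2$. □

### 2.2 Modules

Lemma 1 spends two comparisons on each position in a block. We now reduce this to one. For large $w$, put
$$\lambda=\lceil\log w\rceil,\quad s=\lambda^2,\quad B=\lambda^3,\quad H=\lfloor2w/B\rfloor,\quad G=\lfloor w/s\rfloor,\quad b=s(G-2H-1).$$
Then $b=(1-O(1/\log w))\,w$.

Assume $M\le2w$. Every $c\in\{0,\dots,M\}$ can be written as $c=Bh+l$, with *high part* $0\le h\le H$ and *low part* $0\le l<B$. Let $\chi(c)\in\{0,1\}^{2\lambda}$ list the binary digits of $h$ and $l$. This code is injective, and $\chi(0)=\mathbf 0$.

**Lemma 2:** Let $f$ have $wb$ steps, domain $D$, and values in $\{0,\dots,M\}$. There are numbers $\alpha_i$, homogeneous linear forms $T_i$ on $\mathbb R^w$ $(0\le i<w)$, and an *auxiliary circuit* of $O(w\eta(w))$ neurons in levels $0,\dots,6$, with the following properties.

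1. The circuit receives $t$, *selector* bits $\mathbf S\in\{0,1\}^w$ and *comparator* bits $\mathbf C\in\{0,1\}^w$. Level 0 reads only $t$ and $\mathbf S$. Level 1 reads only $\mathbf C$ and level 0. Higher levels read only lower levels.
2. If $t\in D$, $S_i=[t\ge\alpha_i]$ and $C_i=[t\ge T_i(\mathbf S)]$ for all $i$, then level 6 outputs $\chi(f(t))$.
3. If $t\notin D$, level 6 outputs $\mathbf 0$ for all $\mathbf S$ and $\mathbf C$.

We call this arrangement a *module*.

**Proof:** Assume the hypotheses of property 2 until the construction of level 6. Write $c_p=Bh_p+l_p$, and write the step index as $p=ab+y$ with $0\le a<w$ and $0\le y<b$.

*Selectors.* Take $\alpha_i=\theta_{ib}$. Then $S_i=[a\ge i]$, and in particular $S_0=1$. By (1), every function of $a$ is a homogeneous linear form in $\mathbf S$.

*Comparators.* In block $a$, give position $y'\ge1$ the *increment* $h_{ab+y'}-h_{ab+y'-1}$, and give position 0 the increment $h_{ab}$. There are at most $2H+1$ different increments. Divide the positions into groups of size at most $s$, with a common increment in each group. This requires at most $b/s+2H+1=G$ groups. Let $d_j(a)$ be the increment of group $j$, taking it to be 0 for an empty group.

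Reserve $s$ comparators for each group. The $i$th of these has threshold $\theta_{ab+y'}$, where $y'$ is the $i$th smallest position in that group of block $a$. Every comparator without an assigned position has threshold $\theta_{wb}$ and stays silent. All these thresholds are functions of $a$, which defines the forms $T_i$.

The comparators of group $j$ form a ladder for the number $u_j$ of its positions that are at most $y$. Counting positions and summing increments gives
$$y+1=\sum_j u_j,\qquad h_p=\sum_j\big(d_j(a)+H\big)u_j-H\sum_j u_j.\tag{2}$$

*Level 0* computes the $\lambda$ binary digits of $a$ and of each $d_j(a)+H$. It also computes $[t\ge\theta_0]$ and $[t\ge\theta_{wb}]$, whose difference is $I=[t\in D]$.

*Level 1* computes the binary digits of each $u_j$, and the product of each such digit with each digit of $d_j(a)+H$. This takes one level: the digits of $u_j$ are readable from $\mathbf C$, and the product of readable bits $v,v'$ is $[v+v'\ge2]$. By (2), both $p$ and $h_p$ are now readable from levels 0 and 1.

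*Levels 2–5.* Put a ladder for $h_p$ in level 2. To obtain $l_p$, let $r=\lfloor\log w/(2\log B)\rfloor$ and write $p=r\mu+v$ with $0\le v<r$. Define
$$\omega=\sum_{i=0}^{r-1}l_{r\mu+i}B^i<B^r\le\sqrt w,$$
where low parts beyond the last step are 0. This is a function of $p$ with $\lceil wb/r\rceil$ steps and step index $\mu$. Lemma 1, used in levels 2–4, makes $\omega$ and $\mu$ readable, and hence also $v$. Level 5 is a ladder for $r\omega+v$. This number determines $l_p$, so every bit $\chi_i(c_p)$ is now given by an affine form $A_i$ in levels 0–5.

*Level 6* consists of the neurons $[A_i-\Lambda(1-I)\ge1]$, where $\Lambda$ exceeds every $|A_i|$ on all binary inputs. Properties 1–3 follow.

Levels 0 and 1 contain $O(G\lambda\log s)=O(w\eta(w)^2)$ neurons. The other levels contain $O(H+w/\sqrt r+r\sqrt w+\lambda)$. Since $r=\Theta(\log w/\log\log w)$, the total is $O(w\eta(w))$. □

### 2.3 Sharing Neurons among Modules

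The same neuron can be a selector for some patterns and a comparator for others. Take $g$ *banks* of $w$ neurons, and a set $E$ of pairs $(\beta,\gamma)$ with $1\le\beta<\gamma\le g$. Cut a correction $f$ with $|E|wb$ steps into consecutive pieces of $wb$ steps, one for each $\sigma\in E$.

Let $D_\sigma$ be the domain of piece $\sigma$, and let $\alpha_i^\sigma$ and $T_i^\sigma$ be given by Lemma 2. The indicator $I_\sigma=[t\in D_\sigma]$ is the difference of two *control* neurons that read only $t$. Write $\mathbf z^\gamma$ for the output of bank $\gamma$, and give its $i$th neuron the net input
$$t-\sum_{\sigma=(\gamma,\gamma')\in E}\alpha_i^\sigma I_\sigma-\sum_{\sigma=(\beta,\gamma)\in E}T_i^\sigma(\mathbf z^\beta)-\Lambda\Big(1-\sum_{\sigma\in E,\ \gamma\in\sigma}I_\sigma\Big).\tag{3}$$
The auxiliary circuit of $\sigma=(\beta,\gamma)$ receives $\mathbf S=\mathbf z^\beta$ and $\mathbf C=\mathbf z^\gamma$.

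**Lemma 3:** For sufficiently large $\Lambda$, the outputs of the auxiliary circuits sum to $\chi(f(t))$ at every key.

**Proof:** Take $\Lambda$ larger than $|t|+\sum_\sigma\max_{\mathbf z\in\{0,1\}^w}|T_i^\sigma(\mathbf z)|$ for every key $t$ and every $i$. Let $t\in D_\sigma$ with $\sigma=(\beta,\gamma)$. The last term of (3) silences all banks except $\beta$ and $\gamma$, and it vanishes in those two.

Since the forms are homogeneous, silent banks contribute nothing. Thus (3) equals $t-\alpha_i^\sigma$ in bank $\beta$, and $t-T_i^\sigma(\mathbf z^\beta)$ in bank $\gamma$. By Lemma 2, module $\sigma$ outputs $\chi(f(t))$ and all other modules output $\mathbf 0$. □

## 3 Tower Algorithm

In a *Tower*, only consecutive layers are connected. We therefore chain the banks, so that each supplies the comparators of one module and the selectors of the next.

### 3.1 Multi-Category Tower Algorithm

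Number the new layers $1,\dots,\ell$ and put $J=\ell-11$. Let $w=M-\lceil C_0M\eta(M)\rceil$, where $C_0$ is a sufficiently large constant. Let $f$ be a correction with $Jwb$ steps. Unused neurons are kept silent.

1. Use (3) with $E=\{(\gamma,\gamma+1):1\le\gamma\le J\}$. Place bank $\gamma$ in layer $\gamma+1$, and the control neurons it needs in layer $\gamma$.
2. Place level $i$ of the auxiliary circuit of $(\gamma,\gamma+1)$ in layer $\gamma+2+i$, together with copies of that circuit's lower levels.
3. Keep two registers $\mathbf U,\mathbf V$ of $2\lambda$ neurons each in layers $1,\dots,J+9$.
   - (a) In layer 1, set $\mathbf U=\mathbf 0$ and $V_i=[\sum_j\chi_i(j)O_j\ge1]$. Here $\mathbf O$ is the output of the existing network, or $\mathbf 0$ if there is none.
   - (b) In each later layer, copy $\mathbf V$. Let $\mathbf U$ be the bitwise OR of the preceding $\mathbf U$ and any level-6 output in the preceding layer.
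4. In layer $J+10$, compute $Z_i=[(2\lambda+1)U_i-\sum_mU_m+V_i\ge1]$.
5. In layer $J+11$, give output neuron $j$ the net input $\frac12-\operatorname{dist}(\mathbf Z,\chi(j))$. The Hamming distance used here is affine in $\mathbf Z$.

### 3.2 Convergence Proof

**Theorem 1:** For all sufficiently large $M$ and all $\ell\ge12$, $\ell$ new *Tower* layers have reach
$$\big(1-O(\eta(M))\big)(\ell-11)M^2.$$

**Proof:** By (3) and property 1 of Lemma 2, every new neuron reads only $t$ and the preceding layer. A layer contains at most one bank, four control neurons, parts of seven auxiliary circuits, and $4\lambda$ register neurons. This is $w+O(M\eta(M))$ neurons, with an implied constant independent of $C_0$. They fit when $C_0$ is large enough. Also $M\le2w$ for large $M$, so Lemma 2 applies.

By Lemma 3, $\mathbf U=\chi(f(t))$ in layer $J+9$. If the existing network assigned the pattern to category $j$, then $\mathbf V=\chi(j)$. Step 4 gives $\mathbf Z=\mathbf U$ when $\mathbf U\ne\mathbf 0$, and $\mathbf Z=\mathbf V$ otherwise. When $\mathbf Z=\chi(j)$, only output neuron $j$ fires. The extension therefore applies $f$, and $Jwb$ has the stated size. □

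**WTA Output Strategy**

When $\mathbf Z=\chi(j)$, neuron $j$ has net input $\frac12$ and every other output neuron has net input at most $-\frac12$. The same weights thus work for WTA.

## 4 Pyramid Algorithm

In a *Pyramid*, every pair of banks can carry a module. This makes the reach quadratic in the number of layers.

### 4.1 Multi-Category Pyramid Algorithm

Given $\ell$ new layers, put $k=\ell M$, $g=\lfloor(\log\ell)^{1/5}\rfloor$ and $w=\lfloor k/(g+1)\rfloor$. Let $f$ be a correction with $\binom g2wb$ steps.

1. Build the control neurons, banks and auxiliary circuits of Section 2.3, with $E$ containing all pairs.
2. Add the $M$ neurons $F_j=[f(t)=j]$. Each is a TLU, because $\chi(f(t))$ is readable by Lemma 3.
3. Place these neurons in layers of $M$, level by level, starting a new layer for each level.
4. Let $\nu_j$ be the net input of the old $j$th output neuron, or 0 if there is none. Give the $j$th neuron of the last new layer the net input
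$$\nu_j+\Lambda'\Big(2F_j-\sum_{i=1}^MF_i\Big),\tag{4}$$
where $\Lambda'$ exceeds every $|\nu_j|$ on the training set.

### 4.2 Convergence Proof

**Theorem 2:** For all $M\ge2$ and all $\ell$ above an absolute constant, $\ell$ new *Pyramid* layers have reach
$$\big(1-O((\log\ell)^{-1/5})\big)\frac{\ell^2M^2}{2}.$$

**Proof:** For large $\ell$ we have $w\ge M\sqrt\ell$. Hence Lemma 2 applies, $g^2\eta(w)=o(1)$, and $(g+11)M=o(w)$, all uniformly in $M$.

Steps 1 and 2 use $g+9$ levels: one for the controls, $g$ for the banks, seven for the auxiliary circuits, and one for the $F_j$. Each level wastes fewer than $M$ places in step 3. Counting also the $F_j$ and the output layer, the number of places needed is at most
$$gw+O\big(g^2w\eta(w)\big)+(g+11)M\le(g+1)w\le k.\tag{5}$$
So the construction fits in $\ell$ layers.

The last layer reads everything that the old output layer read, so (4) is a permitted net input. If $f(t)=0$, it equals $\nu_j$. If $f(t)=j\ge1$, it is positive at neuron $j$ and negative at all the others. Thus $f$ is applied. Finally, $\binom g2wb=(1-O(1/g))k^2/2$. □

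**WTA Output Strategy**

Equation (4) either preserves all the old net inputs or makes the correct one the only positive one. Theorem 2 therefore holds for WTA as well.

## 5 Perceptron Cascade Algorithm

### 5.1 Multi-Category Perceptron Cascade Algorithm

1. Given $k$ new daughters, put $\ell=k/M$ and carry out steps 1 and 2 of Section 4.1.
2. Add the resulting neurons as daughters, in order of level.
3. Reset the output weights according to (4).

### 5.2 Convergence Proof

**Theorem 3:** Whenever $k/M$ exceeds an absolute constant, $k$ new daughters have reach
$$\big(1-O((\log(k/M))^{-1/5})\big)\frac{k^2}{2}.$$

**Proof:** Estimate (5) does not require $\ell$ to be an integer, so $k$ daughters suffice. Each daughter can read all lower levels. The analysis of (4) is unchanged for both output strategies. □

### 5.3 Two Categories

For two categories, single neurons can replace the banks, and the error term becomes much smaller.

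**Theorem 4:** Let $M=2$ and $k=\lceil\sqrt{2n}\rceil$. Every training set of $n$ patterns is classified without error by a cascade with at most $k+4\lceil\log(k+1)\rceil+3$ daughters.

**Proof:** After consecutive keys of the same category are merged, the category is a step function with alternating values. Continue the alternation on the right until there are $k(k+1)/2\ge n$ steps. Label the steps from right to left by the pairs $(j,i)$, $0\le j<i\le k$, in lexicographic order. Let $\theta_{j,i}$ be the left endpoint of step $(j,i)$. For fixed $j$ the category alternates with $i$. Viewed as a bit, it therefore equals $\psi(j)\oplus(i\bmod2)$ for some function $\psi$, where $\oplus$ denotes exclusive or.

*Locating the step.* Define the daughters
$$z_m=\Big[t\ge\theta_{m,k}+\sum_{m'<m}(\theta_{m',m}-\theta_{m,k})z_{m'}\Big],\qquad0\le m<k,$$
and let $z_k$ denote the constant 1. Suppose $t$ lies in step $(j,i)$. By induction, for $m\le j$ we have $z_m=[t\ge\theta_{m,k}]=[m=j]$. For $j<m\le i$ with $m<k$, we similarly have $z_m=[t\ge\theta_{j,m}]=[m=i]$. So $j$ and $i$ are the two smallest firing indices. Larger indices may also fire.

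*Priority neurons.* Order the indices $0,\dots,k$ in any way and attach a bit to each. One TLU outputs the bit of the first firing index: give the index in position $u$ the weight $2^{-u}$ if its bit is 1, and $-2^{-u}$ otherwise. In particular, one daughter computes $\psi(j)$, and one computes each binary digit $j_\beta$ of $j$.

*The parity of $i$.* For $0\le\beta<\lceil\log(k+1)\rceil$, order the indices by their values after digit $\beta$ is flipped. Let $m_\beta$ be the first firing index in this order. Two priority neurons compute $q_\beta$, which is digit $\beta$ of $m_\beta$, and $r_\beta=m_\beta\bmod2$.

Let $\beta^*$ be the highest digit at which $i$ and $j$ differ. There $i$ has a 1 and $j$ has a 0. If $\beta<\beta^*$, every firing index other than $j$ is at least $i$, and so exceeds $j$ already in the digits above $\beta$. Hence $m_\beta=j$ and $q_\beta-j_\beta=0$.

If $\beta=\beta^*$, the flip puts $i$ before $j$. An index greater than $i$ either exceeds $i$ in the digits above $\beta$, or agrees with $i$ in digit $\beta$ and above. In both cases it stays after $i$. Hence $m_\beta=i$ and $q_\beta-j_\beta=1$.

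Add the daughters $y_\beta=[q_\beta-j_\beta+r_\beta\ge2]$ and
$$P=\Big[\sum_\beta2^{-\beta}(2y_\beta-q_\beta+j_\beta)\ge0\Big].$$
Each expression in parentheses lies in $\{-1,0,1\}$. It is 0 for $\beta<\beta^*$ and $2(i\bmod2)-1$ for $\beta=\beta^*$. Thus $P=i\bmod2$.

A final daughter computes $\psi(j)P$. The category bit $c=\psi(j)+P-2\psi(j)P$ is then readable, and the output net inputs $\pm(c-\frac12)$ work for both strategies. Besides the $z_m$, we have used four daughters per digit and three others. □

## 6 Network Size

### 6.1 A Lower Bound for Every Architecture

For $n\ge2$, put $K=8\cdot n!$ and $t_p=K^p$, and consider the patterns
$$\mathbf X^p=(t_p,0,\dots,0),\qquad1\le p\le n.\tag{6}$$
A network *cuts gap* $p$ if some neuron has different outputs on $\mathbf X^p$ and $\mathbf X^{p+1}$.

**Theorem 5:** A feedforward network of $k$ TLUs, with $W$ connections between TLUs, cuts at most $W+3k$ gaps of (6). This holds even if every TLU reads all attributes and the sum of their squares. If the sum of squares is not used, at most $W+k$ gaps are cut.

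**Proof:** Order the neurons topologically, and charge each cut gap to the first neuron whose output changes across it. It suffices to show that a neuron with $d$ incoming connections from TLUs is charged at most $d+3$ times, or $d+1$ times without the sum of squares.

Let $q(t)=a_1t+a_2t^2$ be the direct contribution of the pattern to this neuron's net input. If $q\equiv0$, the neuron is never charged, so assume otherwise. At a charged gap $p$, the $d$ incoming TLUs have the same output $\mathbf z^p$ at both ends. There the neuron computes $[q(t)\ge v_p]$, where $v_p$ is a fixed linear function of $(1,\mathbf z^p)$. Hence $v_p$ lies between $q(t_p)$ and $q(t_{p+1})$.

Call an index $p$ *low* if $|a_1|\ge2|a_2|t_p$, and *high* if $|a_2|t_p\ge2|a_1|$. The low indices form an initial segment and the high indices a final segment. Since $K>4$, at most one index is neither. Call a gap *good* if its ends are both low or both high. At most two gaps are not good, and all are good if $a_2=0$.

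Put $m_p=\max\{|a_1|t_p,|a_2|t_p^2\}$, so that $m_{p+1}\ge Km_p>0$. On each of the two segments, $q(t_p)$ has constant sign and
$$m_p/2\le|q(t_p)|\le2m_p.$$
It is therefore strictly monotone on each segment. Two adjacent good gaps cannot both be charged, since they would share the same $v_p$, and a monotone sequence crosses a threshold only once. Consequently, any two charged good gaps $p<p'$ satisfy
$$|v_{p'}|\ge\tfrac12m_{p+2}\ge\tfrac K2m_{p+1}\ge\tfrac K4|v_p|>0.\tag{7}$$

Suppose that $d+2$ good gaps are charged, so that $d+2<n$. Their vectors $(1,\mathbf z^p)\in\{0,1\}^{d+1}$ are linearly dependent. By Cramer's rule, they satisfy a nontrivial relation with integer coefficients $|\kappa_p|\le(d+1)!\le n!$. It follows that $\sum_p\kappa_pv_p=0$.

Let $p^*$ be the largest index with $\kappa_{p^*}\ne0$. Its term has absolute value at least $|v_{p^*}|$. By (7), the other terms have total absolute value at most
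$$n!\,|v_{p^*}|\sum_{i\ge1}(2\cdot n!)^{-i}=\frac{n!}{2\cdot n!-1}|v_{p^*}|<|v_{p^*}|.$$
This is a contradiction. So at most $d+1$ good gaps are charged. □

### 6.2 Optimality of the Convergence Rates

Let $\mathrm{Tow}(n,M)$ and $\mathrm{Pyr}(n,M)$ be the least numbers of layers that suffice for every training set of $n$ patterns in $\mathbb R^N$. Let $\mathrm{Cas}(n,M)$ be the corresponding number of daughters.

**Theorem 6:** The following hold for either output strategy, uniformly in $N\ge1$.

(a) As $n/M^2\to\infty$,
$$\mathrm{Cas}(n,M)=(1+o(1))\sqrt{2n},\qquad\mathrm{Pyr}(n,M)=(1+o(1))\frac{\sqrt{2n}}M.$$

(b) As $M\to\infty$ and $n/M^2\to\infty$, $\ \mathrm{Tow}(n,M)=(1+o(1))\,n/M^2$.

(c) $\sqrt{2n}-\frac72\le\mathrm{Cas}(n,2)\le\sqrt{2n}+2\log n+O(1)$.

(d) For all $n,M\ge2$, $\ \mathrm{Tow}(n,M)=\Theta(1+n/M^2)$ and $\mathrm{Pyr}(n,M)=\Theta(1+\sqrt n/M)$.

(e) For every $e\ge1$, some training set and single-layer network with $e$ errors have the following property. Adding $\ell$ *Tower* layers reduces the number of errors by at most $\ell M(M+3)/2$. Adding $k$ daughters, or $\ell$ *Pyramid* layers with $k=(\ell-1)M$, reduces it by at most $(k+1)(k+6)/4$.

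**Proof:** The upper bounds in (a)–(c) follow from Theorems 1–4. For the *Tower* in (d), use Theorem 1 when $M$ is large. For bounded $M$, Theorem 1 of [Parekh *et al.*, 1997], whose proof also covers $M=2$, gives at most $n+1$ layers. For the *Pyramid*, apply Lemma 1 with $R=n$ and $Q=M-1$, and add an output layer. This takes at most $2\sqrt{2n}/M+6$ layers.

For the lower bounds, label the patterns (6) alternately $1,2,1,2,\dots$. Replace the output layer by the single TLU $[\nu_2-\nu_1\ge0]$. Under either strategy, the resulting network cuts every gap whose two ends were classified correctly.

For a cascade with $k$ daughters, Theorem 5 bounds the number of cut gaps by
$$\tfrac12k(k+1)+3(k+1)=\tfrac12(k+1)(k+6).\tag{8}$$
The same bound holds for a *Pyramid* with $k=(\ell-1)M$ hidden neurons. For a *Tower* with $\ell$ layers, the bound is $\ell M(M+3)$. Zero errors require $n-1$ cuts. Thus $k\ge\sqrt{2n}-\frac72$ in the first two cases, and $\ell\ge(n-1)/(M(M+3))$ in the third. This proves (a)–(d).

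For (e), take $n=2e+1$ and a network that always outputs category 1. Its constant outputs can be absorbed into the biases of the new neurons, so the same bounds on cut gaps apply. If the extension makes $e'$ errors, at least $2e-2e'$ gaps have two correct ends. Hence $e-e'$ is at most half the number of cut gaps. □

Part (e) matches the error reductions given by Theorems 1–3. For one new layer on a single-layer network, the *Tower* and *Pyramid* coincide, and (e) gives $e-e'\le\frac32$. So the one-error guarantee of [Parekh *et al.*, 1997] is exact for a single layer.

### 6.3 Faithful Representations

A representation is *faithful* if patterns of different categories receive different codes. It is faithful for every labeling precisely when all codes are distinct. For this task, the principle of one pattern per weight is exact in every architecture.

**Theorem 7:** Fix a feedforward architecture with $k$ TLUs and $W$ connections between them, in which every TLU reads the attributes but not the sum of their squares. Every set of $n$ patterns can be given distinct vectors of TLU outputs if and only if $n\le W+k+1$.

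**Proof:** Necessity follows from Theorem 5. For sufficiency, assume $n=W+k+1$ and number the neurons topologically. Divide the keys, in decreasing order, into consecutive blocks $P_1,\dots,P_{k+1}$. For $j\le k$, let $P_j$ have one more key than neuron $j$ has outgoing connections. Let $P_{k+1}$ have one key. Match the gaps inside $P_j$ with the connections $j\to i$, and let $t_{ji}$ be the upper end of the matched gap. Set
$$z_i=\Big[t\ge\min P_i+\sum_{j\to i}a_{ji}z_j\Big].$$
Whatever the $a_{ji}$ are, induction shows that neuron $j$ is the first to fire on $P_j$, and that no neuron fires on $P_{k+1}$. So all gaps between blocks are cut.

For $i=1,\dots,k$ in turn, choose the incoming weights so that
$$\min P_i+\sum_{j'\to i}a_{j'i}z_{j'}(t_{ji})=t_{ji}\qquad\text{for every }j\to i.$$
This system is triangular with unit diagonal, so it has a solution. The gap matched with $j\to i$ is then cut either by a neuron feeding $i$ or by $i$ itself. Thus consecutive keys have different codes. The values of $t$ with a given code form an intersection of half-lines, hence an interval, so all codes are distinct. □

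## 7 Constructive Algorithms in Practice

All weights above can be computed with polynomially many arithmetic operations and comparisons. No assumption about the success of a perceptron training procedure is needed.

The error terms in Theorems 1–3 decay slowly, and those constructions are not intended for small problems. Lemma 1 gives a simpler guarantee for every $n$ and $M$: at most $2\sqrt{2n}+M+1$ daughters, arranged in three levels. For the *3 circles* training set of [Parekh *et al.*, 1997], with $n=900$ and $M=3$, this lowers the worst-case guarantee from 900 daughters to 88.

The theorems concern the existence of weights, as do the original convergence theorems. Our intermediate layers are not themselves classifiers, and the error reduction is measured after the whole group has been added. We do not claim that greedy training of one layer at a time attains these rates, and we make no claim about generalization.

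## 8 Summary and Discussion

We have replaced the guarantee of one corrected error per addition by asymptotically optimal rates for the *Tower*, *Pyramid* and *Perceptron Cascade*. In the regimes of Theorem 6(a) and (b), all three answers have the same explanation: fitting $n$ arbitrary real-valued patterns requires, and can be done with, $(1+o(1))n$ connections between neurons. Several questions remain.

1. For fixed $M$, we determine only the order of $\mathrm{Tow}(n,M)$. What is its leading constant?
2. Is $\mathrm{Cas}(n,2)-\sqrt{2n}$ bounded?
3. What are the optimal constants when the hidden layers also use WTA?
4. The patterns (6) span a very large range of scales. How do the optimal sizes change when the ratio of the largest to the smallest distance between patterns is polynomial in $n$?
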